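\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\bigoh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\Bay}{\ensuremath{\mathscr{B}}}
\newcommand{\Adv}{\ensuremath{\mathscr{A}}}

\title{On the Utility of Differentially-Private Posterior Updates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much is lost when the posterior of a Bayesian network is released
with Laplace noise on its counts. The main utility theorem of Zhang, Rubinstein
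and Dimitrakakis bounds this loss in KL-divergence, through a series of
estimates on the Gamma and digamma functions. We give a short proof from one
elementary inequality: the divergence between two Beta distributions is at most
the $\ell_1$ distance between their parameters times a logarithm. Two formulas
in the printed theorem are false. We refute them, prove their corrected forms,
and prove the remaining clauses with equal or smaller bounds. The same
inequality lowers the final bound's dependence on the sample size from $n\ln n$
to $\ln n$.
\end{abstract}

\section{Introduction}

A statistician \Bay{} has fitted a Bayesian network to sensitive records, and a
third party \Adv{} would like to use her posterior. If the variables are binary
and the priors are Beta, that posterior depends on the records only through a
list of counts. She can therefore protect each individual by adding Laplace
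noise to the counts before handing them over. What \Adv{} then needs to know is
how far the posterior he receives can be from the one she computed.

\citet{ZRD16} introduced this mechanism and answered the question in their
Theorem~1, the main utility result of their paper. Their proof expands the
KL-divergence in Gamma and digamma functions, estimates the terms in three
auxiliary lemmas, computes the mean of a truncated Laplace variable, and applies
McDiarmid's inequality. Our starting point is that \emph{any two Beta
distributions are posteriors of a common prior, under likelihoods that are at
most one.} Jensen's inequality then takes the place of the special functions.

\paragraph{Main Contributions.}
We bound the divergence between Beta distributions linearly in the error of the
counts (Lemma~\ref{lem:kl}). Each clause of the utility theorem follows from
this in a line or two (Theorem~\ref{thm:main}), as does a new bound that is
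logarithmic in the sample size. The only outside results needed are the
inequalities of Jensen, Markov and Hoeffding.

The printed theorem cannot be proved word for word, because two of its formulas
are false (Proposition~\ref{prop:false}). Its deviation term omits the squares
that appear in McDiarmid's inequality. Its refined expectation bound has a
factor $e^{-n/b}$, where its own appendix and its final bound have $1-e^{-n/b}$.
We prove the theorem with these two corrections. Table~\ref{tab:summary}
compares the statements clause by clause. The appendices contain only the
counterexample and an extension to prior parameters below~$2$.

\paragraph{Related Work.}
The closest work is that of \citet{ZRD16}, and we know of no other proof of
their theorem. We keep their plan of summing over parameters and applying a
concentration inequality. \citet{FGWC16} independently proposed the mechanism
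for exponential families. They showed that the expected divergence, taken in the
opposite direction to ours, tends to zero for i.i.d.\ data under regularity
conditions. That result is asymptotic, whereas the bounds here hold for every
dataset.

Our ingredients are standard. Splitting a ratio of posteriors into a ratio of
likelihoods and a ratio of normalising constants is the usual route to posterior
stability: see \citet{DNZMR17}, \citet{Sprungk20} and, for R\'enyi divergences,
\citet{ZL26}. Bounding a normalising constant by Jensen's inequality is the
evidence lower bound of variational inference \citep{JGJS99}.
\citet{Honorio11} bounds KL-divergence linearly in the distance between
parameters, for models with Lipschitz log-densities. What we add is the choice
of common prior in Lemma~\ref{lem:kl}, which yields a constant small enough to
give every clause of the theorem.

\begin{table}[t]
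\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|p{7.1cm}|p{4.5cm}|}
\hline
 & \textbf{\citet[Theorem 1]{ZRD16}} & \textbf{Theorem~\ref{thm:main} below}\\
\hline
Range $c_k$ of $f_k$ & $(2n+1)\ln[(\alpha_k+n+1)+(\beta_k+n+1)]$
  & $2nL_k$, which is smaller\\ \hline
Deviation of $f$ & $(\frac12\sum_k c_k\ln\frac1\delta)^{1/2}$ \ (false)
  & $(\frac12\sum_k c_k^2\ln\frac1\delta)^{1/2}$\\ \hline
Mean of $f_k$ & $n\ln(s_kt_k)$ & the same\\ \hline
Mean, $n\ge b$
  & $\frac n2e^{-n/b}\ln[(\alpha_k+n+1)(\beta_k+n+1)]$ \ (false);\newline
    $\bigoh{n\ln n}(1-e^{-n/b})$ in their appendix
  & $2bL_k(1-e^{-n/b})$\\ \hline
Loss $f$, $n\ge b$
  & $\bigoh{mn\ln n}(1-e^{-n/b})+\sqrt{\bigoh{mn\ln n}\ln\frac1\delta}$
  & the first term alone, surely\\ \hline
Loss $f$, any $n$ & & $bL(3m+2\ln\frac1\delta)$\\ \hline
\end{tabular}
\caption{Upper bounds in the printed theorem and in this paper. Notation is
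defined in Section~\ref{sec:setting}.}
\label{tab:summary}
\end{table}

\section{Problem Setting}\label{sec:setting}

\subsection{Probabilistic Graphical Models}

Take a Bayesian network of binary variables $X_i$, $i\in\I$, in which $X_i$ has
parent set $\pi_i$. A \emph{cell} is a pair $k=(i,j)$ with
$j\in\{0,1\}^{|\pi_i|}$, so there are $m=\sum_{i\in\I}2^{|\pi_i|}$ cells. Cell
$k$ carries the parameter $\theta_k$, the probability that $X_i=1$ given
$X_{\pi_i}=j$. These parameters have independent priors
$\Beta(\alpha_k,\beta_k)$.

Fix a dataset of $n\ge1$ records. Among those with $x_{\pi_i}=j$, let
$\Delta\alpha_k$ count the records with $x_i=1$ and $\Delta\beta_k$ those with
$x_i=0$. The exact posterior is the product of the distributions
$\Beta(s_k,t_k)$, where
\[
s_k\triangleq\alpha_k+\Delta\alpha_k,\qquad t_k\triangleq\beta_k+\Delta\beta_k .
\]
Write $L_k\triangleq\ln(s_k+t_k)$ and $L\triangleq\max_kL_k$. Since
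$s_k+t_k\le\alpha_k+\beta_k+n$, we have $L=\bigoh{\ln n}$. Constants in
$\bigoh{\cdot}$ depend only on bounds for the prior parameters, unless stated
otherwise.

\subsection{Laplace Mechanism on Posterior Updates}

Given a privacy level $\epsilon>0$, put $b\triangleq2|\I|/\epsilon$ and draw $2m$
independent variables $Y_k^{(1)},Y_k^{(2)}$ with density $e^{-|y|/b}/(2b)$. The
mechanism releases $\bZ_k=(Z_k^{(1)},Z_k^{(2)})$, where
\[
Z_k^{(1)}\triangleq\bigl[\Delta\alpha_k+Y_k^{(1)}\bigr]_0^n,\qquad
Z_k^{(2)}\triangleq\bigl[\Delta\beta_k+Y_k^{(2)}\bigr]_0^n,
\]
and $[x]_0^n$ is the point of $[0,n]$ nearest to $x$. This release is
$\epsilon$-differentially private \citep{DMNS06,ZRD16}, a fact we will not need.

KL-divergence is additive over products, so the divergence between the exact and
released posteriors is $f(\bZ)=\sum_kf_k(\bZ_k)$, where\footnote{This is the
direction used in the appendix of \citet{ZRD16}, where the digamma terms are
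evaluated at the exact posterior. Remark~\ref{rem:reverse} treats the other
direction.}
\[
f_k(u,v)\triangleq\KL{\Beta(s_k,t_k)}{\Beta(\alpha_k+u,\beta_k+v)} .
\]
The symbols $\Pr$ and $\E$ refer to the noise, while $\E_p$ is expectation over
$\theta$ with density $p$.

\section{Utility of Posterior Perturbation}

\subsection{From Updates to Posteriors}

\paragraph{Sensitivity of the Divergence.}
We first show that each unit of error in a count has logarithmic cost.

\begin{lemma}\label{lem:kl}
For all real $s,t,s',t'\ge2$,
\[
\KL{\Beta(s,t)}{\Beta(s',t')}\le\bigl(|s-s'|+|t-t'|\bigr)\ln(s+t).
\]
\end{lemma}

\begin{proof}
Let $s_0=\min\{s,s'\}$ and $t_0=\min\{t,t'\}$, and let $p,q,r$ be the Beta
densities with parameters $(s,t)$, $(s',t')$, $(s_0,t_0)$. Then $p=rg/\E_rg$ and
$q=rh/\E_rh$, where
\[
g=\theta^{s-s_0}(1-\theta)^{t-t_0}\le1,\qquad
h=\theta^{s'-s_0}(1-\theta)^{t'-t_0}\le1 .
\]
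Hence $p/q\le1/(h\,\E_rg)$, and Jensen's inequality gives
\[
\KL{p}{q}\le\E_p\ln\frac1h+\E_r\ln\frac1g .
\]
The right side is a combination of the means of $\ln\frac1\theta$ and
$\ln\frac1{1-\theta}$ under $p$ and $r$, with non-negative weights that sum to
$|s-s'|+|t-t'|$. Each of these four means is at most $\ln(s+t)$. Indeed
$s_0+t_0\le s+t$, and under $\Beta(u,v)$ with $u,v\ge2$, Jensen's inequality
gives
\begin{equation}\label{eq:logmean}
\E\ln\frac1\theta\le\ln\E\frac1\theta=\ln\frac{u+v-1}{u-1}\le\ln(u+v),
\end{equation}
and symmetrically for $1-\theta$.
\end{proof}

\paragraph{Utility on Updates.}
Let $T_k\triangleq|Z_k^{(1)}-\Delta\alpha_k|+|Z_k^{(2)}-\Delta\beta_k|$ be the
error in cell $k$. The true counts lie in $[0,n]$, so
$T_k\le2n$ and $T_k\le|Y_k^{(1)}|+|Y_k^{(2)}|$.

\begin{prop}\label{prop:updates}
For every cell, $\E T_k\le2b\,(1-e^{-n/(2b)})\le n$.
\end{prop}

\begin{proof}
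A count $x$ with noise $Y$ has error $\min\{|Y|,x\}$ or $\min\{|Y|,n-x\}$,
according to the sign of $Y$. The sign is a fair coin independent of $|Y|$, and
$|Y|$ is exponential with mean $b$. By concavity of $x\mapsto\min\{|Y|,x\}$, the
mean error is at most $\E\min\{|Y|,n/2\}=b(1-e^{-n/(2b)})\le n/2$. Now add the
two counts.
\end{proof}

\paragraph{Utility on Posterior.}
We can now prove the theorem. Its hypothesis on the prior is the one that
\citet{ZRD16} give as sufficient in their appendix. Appendix~\ref{app:priors}
relaxes it.

\begin{thm}\label{thm:main}
Suppose that $\alpha_k,\beta_k\ge2$ for all $k$. Let $\delta\in(0,1)$ and
$c_k\triangleq2nL_k$.
\begin{enumerate}
\item[(a)] We have
$0\le f_k(\bZ_k)\le c_k\le(2n+1)\ln[(\alpha_k+n+1)+(\beta_k+n+1)]$, and
\[
\Pr\Bigl[f(\bZ)\ge\E f(\bZ)
+\Bigl(\tfrac12\sum_kc_k^2\ln\tfrac1\delta\Bigr)^{1/2}\Bigr]\le\delta .
\]
\item[(b)] We have $\E f_k(\bZ_k)\le n\ln(s_kt_k)$ and
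$\E f_k(\bZ_k)\le2bL_k(1-e^{-n/b})$.
\item[(c)] If $n\ge b$, then $\E f_k(\bZ_k)\le\bigoh{n\ln n}(1-e^{-n/b})$, and
for every outcome of the noise
\[
f(\bZ)\le4mnL\,(1-e^{-n/b})
=\bigoh{mn\ln n}\Bigl[1-\exp\Bigl(-\frac{n\epsilon}{2|\I|}\Bigr)\Bigr].
\]
\item[(d)] For all $n$ and $\epsilon$, with probability at least $1-\delta$,
\[
f(\bZ)\le bL\bigl(3m+2\ln\tfrac1\delta\bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
The released counts are non-negative, so Lemma~\ref{lem:kl} applies and gives
\begin{equation}\label{eq:key}
0\le f_k(\bZ_k)\le L_kT_k .
\end{equation}

(a) The first claim follows from $T_k\le2n$ and $s_k+t_k\le\alpha_k+\beta_k+n$.
The second is the inequality of \citet[Theorem~2]{Hoeffding63}: a sum of
independent variables with ranges $[0,c_k]$ exceeds its mean by at least $y>0$
with probability at most $\exp(-2y^2/\sum_kc_k^2)$.

(b) Take expectations in \eqref{eq:key} and apply
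Proposition~\ref{prop:updates}. For the first bound, use $s_k+t_k\le s_kt_k$,
which holds because $s_k,t_k\ge2$. For the second, use
$e^{-n/(2b)}\ge e^{-n/b}$.

(c) The first claim is (b) with $b\le n$. For the second, $f(\bZ)\le2mnL$ by
(a), and $1-e^{-n/b}>1/2$.

(d) By \eqref{eq:key}, $f(\bZ)\le LS$, where $S$ is the sum of the absolute
values of the $2m$ noise variables. Each has $\E e^{|Y|/(2b)}=2$, so
$\E e^{S/(2b)}=4^m$. By Markov's inequality, $S\le2b(m\ln4+\ln\frac1\delta)$ with
probability at least $1-\delta$. Finally, $2\ln4<3$.
\end{proof}

Parts (a)--(c) are the corrected theorem of \citet{ZRD16}. Part (c) shows that
their final bound needs neither a deviation term nor a failure probability. Part
(d) is new. For a fixed network, prior and privacy level it grows as $\ln n$,
and it keeps the linear dependence on the graph parameter $m$ for fixed $b$.

\begin{rem}\label{rem:reverse}
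Exchanging the two distributions in Lemma~\ref{lem:kl} shows that \eqref{eq:key}
holds for the reverse divergence, with $L_k$ replaced by
$\ln(\alpha_k+\beta_k+2n)$. So does every conclusion of Theorem~\ref{thm:main}
other than the bound $n\ln(s_kt_k)$.
\end{rem}

\subsection{Necessity of the Corrections}

One example shows that both corrections are forced. It also shows that the final
bound of \citet{ZRD16} must be read under the hypothesis $n\ge b$ of the
refinement from which they derive it. The proof is in Appendix~\ref{app:false}.

\begin{prop}\label{prop:false}
Take a single variable with prior $\Beta(2,2)$, and $n$ records all equal to
$0$. Each of the following holds for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Fix $b>0$, let $c=\bigoh{n\ln n}$, and put $\delta=\frac18e^{-n/b}$.
Then $\Pr[f(\bZ)\ge\E f(\bZ)+(\frac c2\ln\frac1\delta)^{1/2}]\ge2\delta$.
\item[(ii)] Fix $b>0$. Then $\E f(\bZ)>\frac n2e^{-n/b}\ln[(n+3)^2]$.
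\item[(iii)] Put $b=n^2$ and $\delta=1/20$. Then with probability greater than
$\delta$, $f(\bZ)$ exceeds any given bound of the form
$\bigoh{n\ln n}(1-e^{-n/b})+\sqrt{\bigoh{n\ln n}\ln\frac1\delta}$.
\end{enumerate}
\end{prop}

\section{Conclusions}

We have reduced the utility analysis of the Laplace mechanism on Beta posteriors
to one deterministic inequality, which turns error in the counts into error in
the posterior. The theorem of \citet{ZRD16}, with its two false formulas
corrected, then follows from elementary properties of the noise, as does a bound
that is logarithmic in $n$. These guarantees cover all datasets. They do not
capture the decay of the loss that \citet{FGWC16} establish for data drawn from
an interior parameter.

\appendix

\section{Proofs for the Counterexample}\label{app:false}

Both appendices use standard facts on the digamma function $\psi=\Gamma'/\Gamma$
\citep[Section~6.3]{AS64}. On $(0,\infty)$ it is increasing, satisfies
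$\psi(x+1)=\psi(x)+1/x$ and $\psi(x)\le\ln x-1/(2x)$, and vanishes at
$\mu^\star=1.4616\ldots$, the turning point of $\Gamma$. Differentiating the Beta
integral gives
\begin{equation}\label{eq:digamma}
\E\ln\frac1\theta=\psi(u+v)-\psi(u)\qquad\text{under }\Beta(u,v).
\end{equation}
For $p=\Beta(s,t)$ and $u,v\ge0$, the definition of the divergence gives
\begin{equation}\label{eq:exact}
\KL{p}{\Beta(s+u,t+v)}=\ln\E_p\bigl[\theta^u(1-\theta)^v\bigr]
+u\,\E_p\ln\frac1\theta+v\,\E_p\ln\frac1{1-\theta}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:false}}

Here $m=1$, the true counts are $(0,n)$, and the exact posterior is
$p=\Beta(2,n+2)$. By \eqref{eq:exact},
$f(u,n)=\ln\E_p\theta^u+u\,\E_p\ln\frac1\theta$. We have
\[
\E_p\theta^n=\frac{n+3}{\binom{2n+3}{n+1}}\ge\frac{n+3}{2^{2n+2}}\ge4^{-n},
\qquad
\E_p\ln\frac1\theta\ge\ln\frac1{\E_p\theta}=\ln\frac{n+4}2 .
\]
Also $\bZ=(n,n)$ exactly when $Y^{(1)}\ge n$ and $Y^{(2)}\ge0$. Therefore
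\begin{equation}\label{eq:bad}
\Pr\bigl[f(\bZ)\ge n\ln(n/8)\bigr]\ge\tfrac14e^{-n/b}.
\end{equation}

(i) Theorem~\ref{thm:main}(b) gives $\E f(\bZ)\le2b\ln(n+4)$. For fixed $b$, the
threshold in (i) is thus $\mathcal{O}(n\sqrt{\ln n})$, which is eventually less
than $n\ln(n/8)$. Apply \eqref{eq:bad}.

(ii) The function $u\mapsto f(u,n)$ is convex by H\"older's inequality, is
non-negative, and vanishes at $0$. So it is non-decreasing, and for $u\ge1$,
\eqref{eq:digamma} gives
\[
f(u,n)\ge f(1,n)=\sum_{l=2}^{n+3}\Bigl(\frac1l-\ln\frac{l+1}l\Bigr)
\ge\frac12-\ln\frac32>0.08 .
\]
The event $\{Z^{(1)}\ge1,\ Z^{(2)}=n\}$ has probability $\frac14e^{-1/b}$. Hence
$\E f(\bZ)\ge e^{-1/b}/50$ for all $n$, while the right side of (ii) tends to
zero.

(iii) Since $1-e^{-n/b}\le1/n$, the bound in question is
$\mathcal{O}(\sqrt{n\ln n})$. The probability in \eqref{eq:bad} is at least
$1/(4e)>1/20$. \qed

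\section{Weaker Priors}\label{app:priors}

\subsection{Arbitrary Beta Priors}

Suppose only that all prior parameters are at least some $\mu>0$. Using
\eqref{eq:digamma} in place of \eqref{eq:logmean}, each of the four means in the
proof of Lemma~\ref{lem:kl} is at most $\psi(s+t)-\psi(\mu)$. Hence
\begin{equation}\label{eq:general}
f_k(\bZ_k)\le\bigl(\psi(s_k+t_k)-\psi(\mu)\bigr)T_k .
\end{equation}
Theorem~\ref{thm:main} therefore holds with $L_k=\ln(s_k+t_k)-\psi(\mu)$, by the
same proof, apart from the explicit upper bound on $c_k$ and the bound
$n\ln(s_kt_k)$. In particular, (c) and (d) hold for uniform priors. The bound
$n\ln(s_kt_k)$ is false for uniform priors, as it equals zero in a cell with no
records.

\subsection{Priors Above the Turning Point}

\citet{ZRD16} ask that the prior parameters exceed $\mu^\star$, and offer $2$ as
a sufficient value. Theorem~\ref{thm:main} holds unchanged on this whole range.
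Since $\psi(\mu^\star)=0$, inequality \eqref{eq:general} implies \eqref{eq:key}.
It remains to check $\E f_k(\bZ_k)\le n\ln(s_kt_k)$, whose proof used
$s_k+t_k\le s_kt_k$. We drop the index $k$.

If the cell contains a record, then one of $s,t$ exceeds $2.46$ and the other
exceeds $1.46$. So $(s-1)(t-1)>2/3$, that is, $st>s+t-1/3$. For $x\ge1$ we have
$e^{\psi(x)}\le x/(1+\frac1{2x})\le x-1/3$. By \eqref{eq:general} and
Proposition~\ref{prop:updates}, the mean loss in the cell is at most
$n\,\psi(s+t)\le n\ln(st)$.

If the cell is empty, then \eqref{eq:digamma}, \eqref{eq:exact} and
$\theta(1-\theta)\le1/4$ bound its loss by
\[
(Z^{(1)}+Z^{(2)})\ln(s+t)-\min\{Z^{(1)},Z^{(2)}\}\ln4 .
\]
For $0\le y<n$, the two released counts independently exceed $y$ with
probability $w/2$ each, where $w=e^{-y/b}$. The mean loss is therefore at most
\[
\int_0^n\Bigl(w\ln(s+t)-\frac{w^2}2\ln2\Bigr)\,\mathrm{d}y
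\le n\ln\frac{s+t}{\sqrt2}\le n\ln(st).
\]
The first inequality holds because the integrand increases with $w\in[0,1]$. The
second holds because $1/s+1/t\le2/1.46<\sqrt2$. \qed

\end{document}
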